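# Gaussian Data Privacy Under Adaptive Polynomial Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A querier asks for the values of polynomials of a user's Gaussian data. Each polynomial is selected by an arbitrary measurable rule after the earlier responses are seen, subject to preassigned degree bounds that sum to at most $D$. Privacy is the minimum mean-square error in estimating the data from all the responses. For standard Gaussian data in $\mathbb R^n$, we show that even exact responses leave a privacy of at least $n-CD^2\log(2D)$, where $C$ is an absolute constant. For standard circularly symmetric Gaussian data in $\mathbb C^n$ and holomorphic polynomials, we show that worst-case privacy is exactly $\max\{n-D,0\}$. Both results extend to arbitrary covariance matrices. The real result comes from a max-information bound that applies to any data perturbed once by independent Gaussian noise. Whether the loss in the real case is of order $D$ remains open.

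## I. Introduction

A user holds Gaussian data $X$, and a querier is entitled to recover certain functions of it with a given accuracy. How much of the data stays hidden? For one linear function of rank $r$, Nageswaran [1] determined the largest minimum mean-square error (MMSE) that the user can impose on the querier. For standard Gaussian data in $\mathbb R^n$, it equals $n-r$ under exact recovery and grows as the accuracy requirement is relaxed. Nonlinear functions and repeated querying are among the directions left open in [1]. We consider a querier who asks for many nonlinear functions and chooses each in light of the responses already received.

Our results concern polynomial queries whose degree bounds are fixed in advance and sum to at most $D$. Nothing is assumed about the size of the coefficients, or about the complexity of the selection rule or of the estimator.

- For standard Gaussian data in $\mathbb R^n$, exact responses reduce the MMSE by at most $CD^2\log(2D)$, whatever the dimension (Theorem 1). Learning a fixed fraction of the variance therefore takes $\Omega(\sqrt{n/\log n})$ queries of bounded degree. Linear queries achieve a reduction of $\min\{D,n\}$, and we do not close this gap.
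- For standard complex Gaussian data and holomorphic queries, the largest reduction is exactly $\min\{D,n\}$ (Theorem 2). The formula $n-r$ of [1] thus persists, with total degree in place of rank.
- For real data of any distribution that has been perturbed once by standard Gaussian noise, exact responses carry $O(D^2\log\Lambda)$ nats of approximate max-information about the unperturbed data. Here $\Lambda$ bounds $n$, $D$ and the norm of the data (Theorem 3).

The difficulty is that adaptivity lets a querier store intermediate results in the data. Once the value $y_1$ of $x_2-\epsilon x_1^2$ is known, the affine function $(x_2-y_1)/\epsilon$ equals $x_1^2$. After $j$ such quadratic queries, an affine query evaluates $x_1^{2^j}$. The map from data to responses can therefore have exponentially large degree, and it need not even be continuous. Moreover, an exact response typically has infinite mutual information with the data, so counting bits gives no bound.

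Maximizing privacy under a recoverability constraint was studied for finite alphabets in [2]. Related MMSE formulations appear in [3], [4]. For Gaussian data and linear measurements, adaptivity is known not to help [5]. The closest work on nonlinear measurements is that of Krieg, Novak and Ullrich [6]. They show that $\lceil\log_2 n\rceil+1$ adaptive continuous measurements recover every vector in $\mathbb R^n$ to any precision, and they ask what happens for narrower classes of measurements. Bounds for noisy measurements are given in [7], and their lower bounds deteriorate as the noise vanishes. The distribution of a fixed polynomial map has been studied extensively; see, e.g., [8]. We know of no earlier lower bound of polynomial order for exact adaptive queries of degree two or more.

Reconstruction attacks [9] and differential privacy [10] address how much noise must be added to the responses. In our achievability results the responses are exact, and privacy comes from the algebraic form of the queries. The guarantees are not differentially private, since a querier may simply ask for one coordinate. Theorem 3 is expressed through the approximate max-information of [11].

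Our main tool is Berndtsson's positivity theorem [12]. The proof of Lemma 5 adapts a convexity argument of Berndtsson and Lempert [13]. Theorem 2 has relatives in Klartag's Gaussian waist inequality for complex-analytic sets [14] and in the degree bounds for log canonical thresholds in [15]. The principal new step is a response-by-response comparison of the real likelihood with a complexified one (Lemmas 6–8).

Section II gives the model, Section III the results, and Section IV some open questions. The lemmas are proved in the appendices.

## II. Preliminaries

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Unless stated otherwise, the user's data is the $\mathbb K^n$-valued random variable (rv) $X=\Sigma^{1/2}V$. Here $\Sigma$ has eigenvalues $\lambda_1\ge\cdots\ge\lambda_n\ge0$, and $V$ is standard Gaussian. This means $V\sim\mathcal N(0,I_n)$ if $\mathbb K=\mathbb R$, and that $V$ has density $\pi^{-n}e^{-\|z\|^2}$ if $\mathbb K=\mathbb C$. Polynomials on $\mathbb C^n$ are holomorphic.

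We write $y^j=(y_1,\ldots,y_j)$, and $|E|$ for the Lebesgue measure of a set $E$. Logarithms are natural. The letter $C$ denotes absolute constants whose values may change between occurrences.

**Definition 1.** A *strategy $f$ of degree $D$* consists of positive integers $d_1,\ldots,d_m$ with $\sum_j d_j\le D$, and polynomials $f_j(\,\cdot\,;y^{j-1})$ on $\mathbb K^n$ of degree at most $d_j$. Their coefficients are $\mathbb K$-valued Borel functions of $y^{j-1}\in\mathbb K^{j-1}$. The *exact responses* $Y=Y^m$ are given by
$$Y_j=f_j(X;Y^{j-1}),\qquad j=1,\ldots,m.$$

**Definition 2.** Let $\rho\ge0$. Query responses $Z=Z^m$, generated by conditional distributions $P_{Z_j|X,Z^{j-1}}$, are *$\rho$-recoverable* for $f$ if
$$\sum_{j=1}^m\mathbb E\left[|f_j(X;Z^{j-1})-Z_j|^2\right]\le\rho .$$

**Definition 3.** The *$\rho$-privacy* of $f$, and the *worst-case $\rho$-privacy at degree $D$*, are
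$$\pi_f(\rho)\triangleq\sup_{Z\ \rho\text{-recoverable for }f}\operatorname{mmse}(X|Z),\qquad 
\pi_D(\rho)\triangleq\inf_{f\text{ of degree }D}\pi_f(\rho),$$
where $\operatorname{mmse}(X|Z)=\mathbb E\|X-\mathbb E[X|Z]\|^2$.

For real data, $\Sigma=I_n$ and nonadaptive linear $f$, the quantity $\pi_f(\rho)$ is the $\rho$-privacy of [1]. Exact responses are $\rho$-recoverable for every $\rho\ge 0$.

## III. $\rho$-Privacy

**Theorem 1.** *Let $\mathbb K=\mathbb R$. There is an absolute constant $C$ such that, with $D^*=\lceil CD^2\log(2D)\rceil$, the exact responses to every strategy of degree $D$ satisfy $\operatorname{mmse}(X|Y)\ge\sum_{i>D^*}\lambda_i$. Furthermore,*
$$\sum_{i>D^*}\lambda_i\ \le\ \pi_D(\rho)\ \le\ \sum_{i>D}\lambda_i,\qquad\rho\ge0 .$$

**Theorem 2.** *Let $\mathbb K=\mathbb C$. The exact responses to every strategy of degree $D$ satisfy $\operatorname{mmse}(X|Y)\ge\sum_{i>D}\lambda_i$, and*
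$$\pi_D(\rho)=\sum_{i>D}\lambda_i,\qquad\rho\ge0 .$$

Theorem 1 rests on the following result, in which the data need not be Gaussian.

**Theorem 3.** *Let $X=S+G$, where $S$ is any $\mathbb R^n$-valued rv and $G\sim\mathcal N(0,I_n)$ is independent of $S$. Let $Y$ be the exact responses to a real strategy of degree $D$, and let $S'$ be a copy of $S$ independent of $Y$. For every $\Lambda\ge\max\{n,D,2\}$ and every Borel set $\mathcal E$,*
$$P\big((S,Y)\in\mathcal E\big)\le\Lambda^{CD^2}P\big((S',Y)\in\mathcal E\big)+\frac1\Lambda+P(\|S\|>\Lambda).\tag{1}$$

*Remarks:*

(i) Theorems 1 and 2 also hold for a randomized querier, by conditioning on its randomness. The bounds do not involve $\rho$ because the querier may rescale its queries.

(ii) Some restriction on degree is necessary. Take finitely many disjoint small closed cubes that carry almost all the probability, as in [6, Remark 5]. By Weierstrass's theorem, a single polynomial can be within $1/4$ of a different integer on each cube. Its value then makes the MMSE as small as desired.

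(iii) Suppose a real strategy of degree $D$ recovers every unit vector in $\mathbb R^n$ to within $1/2$. Preceding it by the query $\|x\|^2$ and rescaling gives an MMSE of at most $n/4$ for standard Gaussian data. Theorem 1 forces $D=\Omega(\sqrt{n/\log n})$. So the exponential speed-up of [6] is impossible with polynomials of bounded degree.

(iv) Let a user with a uniformly random database in $\{-1,1\}^n$ add Gaussian noise of standard deviation $n^{-10}$ to each entry once, and then answer all queries about the perturbed data exactly. By Theorem 3, after rescaling, a strategy of degree $o(\sqrt{n/\log n})$ recovers $51\%$ of the entries only with probability $o(1)$. Without the perturbation, one linear query reveals them all.

We prepare for the proofs with six lemmas. The first lets us work with *noisy responses*
$$\tilde Y_j=f_j(X;\tilde Y^{j-1})+N_j,\tag{2}$$
where the $N_j$ are i.i.d. and independent of the data. The noise is only an analytical device, and our estimates will be uniform in the coefficients of $f$.

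**Lemma 4.** *Let $X$ be any $\mathbb K^n$-valued rv, let $Y$ be the exact responses to a strategy of degree $D$, and fix any distribution for the $N_j$. There are strategies of degree $D$ and numbers $\delta_i>0$ such that the corresponding noisy responses satisfy $\delta_i\tilde Y^{(i)}\to Y$ in probability.*

A smooth function on $\mathbb C^n$ is *plurisubharmonic* (psh) if its complex Hessian is positive semidefinite. Examples are $|g|^2$ and $\log(1+|g|^2)$ for holomorphic $g$.

**Lemma 5.** *Let $\varphi$ be smooth and psh on $\mathbb C^n$, with $0\le\varphi(z)\le\Delta\log(1+\|z\|^2)+O(1)$. For every $a\in\mathbb C^n$ and every complex-linear form $\ell$, the function*
$$t\mapsto t^{\Delta-n}\int_{\mathbb C^n}|e^{\ell(z)}|^2\,e^{-\varphi(z)-\|z-a\|^2/t}\,dz$$
*is nondecreasing on $(0,\infty)$.*

In Lemmas 6–9, the strategy is real and of degree $D$, and the $N_j$ have the Cauchy density $1/(\pi(1+s^2))$. For $y^j\in\mathbb R^j$ and $z\in\mathbb C^n$, set
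$$L(y^j|z)=\prod_{i=1}^j\frac1{\pi\left(1+|y_i-f_i(z;y^{i-1})|^2\right)} .$$
For real $z$, this is the likelihood of $\tilde Y^j$. For an integer $b\ge1$, let
$$q_{n,b}(z)=\frac{\Gamma(n+b)}{\pi^n\Gamma(b)}\,(1+\|z\|^2)^{-n-b}.$$
This is the density of $V/\sqrt\gamma$, where $V$ is standard Gaussian in $\mathbb C^n$ and $\gamma\sim\mathrm{Gamma}(b,1)$ is independent of $V$. Define
$$p(y^j)=\mathbb E\,L(y^j|X),\qquad w_b(y^j)=\left(\int_{\mathbb C^n}L(y^j|z)^2q_{n,b}(z)\,dz\right)^{1/2},\tag{3}$$
with both equal to $1$ for $j=0$. Thus $p$ is the density of $\tilde Y^j$, and $w_b$ is a complex substitute for it. The next lemma says that the successive ratios of $w_b$ obey the Markov inequality for conditional densities, up to a factor that does not depend on the coefficients of $f$.

**Lemma 6.** *For all $1\le j\le m$, $y^{j-1}\in\mathbb R^{j-1}$ and $\alpha>0$,*
$$\left|\left\{s\in\mathbb R:\frac{w_b(y^{j-1},s)}{w_b(y^{j-1})}>\alpha\right\}\right|\le\frac{24\,(n+1)^{b+2D}}{\alpha}.$$

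**Lemma 7.** *Let $X$ have a density on $\mathbb R^n$ bounded by $1$, and let $\Lambda\ge\max\{n,D,\mathbb E\|X\|,2\}$. With probability at least $1-1/\Lambda$,*
$$\frac{w_b(\tilde Y^j)}{w_b(\tilde Y^{j-1})}\le\Lambda^{C(D+b)}\,\frac{p(\tilde Y^j)}{p(\tilde Y^{j-1})}\qquad\text{for all }j=1,\ldots,m.\tag{4}$$

In dimension of order $D$, the comparison can be reversed.

**Lemma 8.** *Let $k=6D$, let the data be uniform on $[-\frac12,\frac12]^k$, and let $\Lambda\ge7D$. With probability at least $1-1/\Lambda$, we have $p(\tilde Y)\le\Lambda^{CD^2}w_k(\tilde Y)$.*

The last lemma connects dimensions $k$ and $n$ through a random affine map.

**Lemma 9.** *Let $k=6D$ and $\Lambda\ge\max\{n,7D\}$. Let $G\in\mathbb R^n$ and $W\in\mathbb R^{n\times k}$ have mutually independent $\mathcal N(0,1)$ entries. For every $s\in\mathbb R^n$ with $\|s\|\le\Lambda$ and every $y\in\mathbb R^m$,*
$$\mathbb E\int_{\mathbb C^k}L\big(y\,|\,s+G+\Lambda^{-1}W\zeta\big)^2q_{k,k}(\zeta)\,d\zeta\le\Lambda^{CD}\,w_1(y)^2 .$$

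Two steps are common to Theorems 1 and 2.

For the upper bounds, let the querier ask for $r\langle x,e_i\rangle$, $i\le\min\{D,n\}$, where the $e_i$ are the leading orthonormal eigenvectors of $\Sigma$. For any $\rho$-recoverable $Z$, the estimator $\sum_iZ_ie_i/r$ has mean-square error at most $\sum_{i>D}\lambda_i+\rho/r^2$. Now let $r\to\infty$.

For the lower bounds, it suffices to treat $\Sigma=I_n$. Indeed, $Y$ is also the sequence of exact responses to a strategy of degree $D$ applied to $V$. The covariance matrix $M$ of $\mathbb E[V|Y]$ satisfies $0\preceq M\preceq I_n$ and $\operatorname{tr}M=n-\operatorname{mmse}(V|Y)$. If $\operatorname{tr}M\le D'$ for an integer $D'$, then
$$\operatorname{mmse}(X|Y)=\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma M)\ge\sum_{i>D'}\lambda_i .$$

*Proof of Theorem 2:* Let $\Sigma=I_n$ and $\epsilon>0$. Consider noisy responses (2) with noise density $(\epsilon/\pi)(1+|\zeta|^2)^{-1-\epsilon}$ on $\mathbb C$. Given $\tilde Y=y$, the density of $X$ is proportional to $e^{-\varphi(z)-\|z\|^2}$, where
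$$\varphi(z)=(1+\epsilon)\sum_{j=1}^m\log\left(1+|y_j-f_j(z;y^{j-1})|^2\right).$$
This function meets the hypothesis of Lemma 5 with $\Delta=(1+\epsilon)D$.

For any $a\in\mathbb C^n$, put $\ell(z)=-\sum_i z_i\bar a_i$. Then $e^{-\|z\|^2}$ is proportional to $|e^{\ell(z)}|^2e^{-\|z-a\|^2}$. The logarithmic derivative at $t=1$ of the function in Lemma 5 is nonnegative, which says that
$$\Delta-n+\mathbb E\left[\|X-a\|^2\,\big|\,\tilde Y=y\right]\ge0 .\tag{5}$$
Hence $\operatorname{mmse}(X|\tilde Y)\ge n-(1+\epsilon)D$ for every strategy of degree $D$.

By Lemma 4, every bounded continuous estimator $g$ satisfies
$$\mathbb E\|X-g(Y)\|^2=\lim_i\mathbb E\|X-g(\delta_i\tilde Y^{(i)})\|^2\ge n-(1+\epsilon)D .$$
Such estimators are dense in $L^2(P_Y)$. Letting $\epsilon\to0$ gives $\operatorname{mmse}(X|Y)\ge n-D$. ∎

*Proof of Theorem 3:* We make two reductions.

First, we may assume $\|S\|\le\Lambda$ almost surely. Let $\beta=P(\|S\|\le\Lambda)$. If $\beta\le1/\Lambda$, then (1) is trivial. Otherwise, apply the bounded case conditionally on $\|S\|\le\Lambda$. Conditioning increases the product measure $P_S\times P_Y$ by a factor of at most $\beta^{-2}\le\Lambda^2$, which is absorbed in $\Lambda^{CD^2}$.

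Second, it suffices to prove (1) for responses with Cauchy noise. Integrating over level sets gives the corresponding inequality for continuous $[0,1]$-valued functions in place of $\mathbb 1_{\mathcal E}$. That inequality passes to the limit in Lemma 4. It then extends to Borel sets by approximation in $L^1(P_{SY}+P_S\times P_Y)$.

So let $\tilde Y$ be the noisy responses to $X$, with density $p$. We use Lemmas 7–9 with $\Lambda_1=7\Lambda$ in place of $\Lambda$. Choose $K=\Lambda^{CD^2}$ large enough to dominate the factors in Lemmas 8 and 9, and the $m$th power of the factor in (4) with $b=1$. Since $\mathbb E\|X\|\le2\Lambda$, multiplying the inequalities (4) gives
$$P(\tilde Y\notin\mathcal G)\le1/\Lambda_1,\qquad\text{where }\mathcal G=\{y:w_1(y)\le Kp(y)\}.\tag{6}$$

Let $k=6D$, let $W$ be as in Lemma 9, and let $U$ be uniform on $[-\frac12,\frac12]^k$, with $S,G,W,U$ independent. Let $\hat Y$ be the noisy responses of the same strategy to the data
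$$\hat X=S+G+\Lambda_1^{-1}WU .$$
Given $(S,U)$, we have $\hat X-S\sim\mathcal N(0,\sigma^2I_n)$ with $1\le\sigma^2\le1+1/n$. This density is pointwise at least $\sigma^{-n}\ge1/2$ times that of $G$. Therefore, as measures,
$$P_{S\tilde Y}\le2P_{S\hat Y}.\tag{7}$$

Now condition on $\Theta=(S,G,W)$. Then $\hat Y$ consists of the noisy responses to a strategy of degree $D$ applied to $U$. Let $p^\Theta$ and $w^\Theta$ be the quantities (3) for that strategy, with $b=k$. Lemma 8 gives $p^\Theta(\hat Y)\le Kw^\Theta(\hat Y)$ except with probability $1/\Lambda_1$. Lemma 9 and Jensen's inequality give $\mathbb E[w^\Theta(y)|S]\le Kw_1(y)$ for every $y$. Hence
$$\begin{aligned}
P\big((S,\hat Y)\in\mathcal E,\ \hat Y\in\mathcal G\big)
&\le\frac1{\Lambda_1}+K\,\mathbb E\int_{\mathcal G}\mathbb 1_{\mathcal E}(S,y)\,w^\Theta(y)\,dy\\
&\le\frac1{\Lambda_1}+K^2\,\mathbb E\int_{\mathcal G}\mathbb 1_{\mathcal E}(S,y)\,w_1(y)\,dy\\
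&\le\frac1{\Lambda_1}+K^3\,P\big((S',\tilde Y)\in\mathcal E\big),
\end{aligned}$$
where the last step uses the definition of $\mathcal G$. With (6) and (7), this yields
$$P\big((S,\tilde Y)\in\mathcal E\big)\le\frac3{\Lambda_1}+2K^3P\big((S',\tilde Y)\in\mathcal E\big),$$
which proves (1). ∎

*Proof of Theorem 1:* We first prove a tail bound in an auxiliary dimension $k$, and then transfer it to dimension $n$.

Let $k\ge k_0=\lceil C_0D^2\log(2D)\rceil$, where $C_0$ is a large absolute constant. Let $V\sim\mathcal N(0,I_k)$. Let $\hat\theta$ be a unit vector computed from the exact responses to a strategy of degree $D+2$ applied to $V$. Write $\sqrt2V=S+G$ with $S,G$ independent and standard Gaussian. The pairs $(S,\hat\theta)$ and $(G,\hat\theta)$ have the same distribution. Theorem 3 with $\Lambda=k^3$ therefore gives
$$P\left(\langle V,\hat\theta\rangle\ge\tfrac{\sqrt k}4\right)\le2P\left(\langle S,\hat\theta\rangle\ge\tfrac{\sqrt k}6\right)\le2\left(k^{CD^2}e^{-k/72}+2k^{-3}\right)\le6k^{-3}.\tag{8}$$

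Now let $X\sim\mathcal N(0,I_n)$, and let $Y$ be the exact responses to a strategy $f$ of degree $D$. Let $\theta$ be the unit vector in the direction of $\mathbb E[X|Y]$, or a fixed unit vector when $\mathbb E[X|Y]=0$. Put $\xi=\langle X,\theta\rangle$. Since $\|\mathbb E[X|Y]\|=\mathbb E[\xi|Y]$,
$$n-\operatorname{mmse}(X|Y)=\mathbb E\|\mathbb E[X|Y]\|^2\le\mathbb E[\xi_+^2].\tag{9}$$

Take $V\sim\mathcal N(0,I_k)$ and an $n\times k$ standard Gaussian matrix $W'$, with $X,V,W'$ independent. Set
$$U=V/\|V\|,\qquad W=XU^T+W'(I_k-UU^T).$$
Given $V$, the matrix $W$ is standard Gaussian. So $W$ is independent of $V$, and $X=WV/\|V\|$.

Given $W$, the sequence $(\|V\|^2,Y)$ consists of the exact responses to a strategy of degree $D+2$ applied to $V$. That strategy first asks for $y_0=\|v\|^2$, and then for $f_j(Wv/\sqrt{y_0};y^{j-1})$. Thus (8) applies to the unit vector $\hat\theta$ in the direction of
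$$W^T\theta=\xi U+(I_k-UU^T)W'^T\theta .$$

The last term is orthogonal to $U$. Its squared norm $\chi$ is chi-squared with $k-1$ degrees of freedom and is independent of $(X,V)$. Consider the events
$$\{\xi\ge\sqrt k\},\qquad\{\chi\le3k\},\qquad\{\|V\|^2\ge k/4\}.$$
They are independent, and the last two have probabilities at least $2/3$ and $1/2$. When all three occur, $\langle U,\hat\theta\rangle\ge1/2$, and so $\langle V,\hat\theta\rangle\ge\sqrt k/4$. By (8),
$$P(\xi\ge\sqrt k)\le18k^{-3},\qquad k\ge k_0 .$$
Summing over $k$ gives $\mathbb E[\xi_+^2]\le k_0+C$. The theorem now follows from (9). ∎

## IV. Discussion

The complex bound (5) holds for every sequence of noisy responses. A query of degree $d$ adds a psh function of logarithmic growth about $d$ to the negative log-posterior, and Lemma 5 says that each unit of growth removes at most one unit of variance. How the queries were selected plays no role.

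No such statement is possible for real data, because a small response to the single query $\|x\|^2$ leaves almost no variance. One must show that an adaptive querier cannot make such responses likely, and this is the role of Lemmas 6 and 7. The cost per response is of the order of the logarithm of the dimension of a space of polynomials, namely $D\log\Lambda$. Paying it $O(D)$ times produces the square in Theorem 1.

The main open question is whether $D^*$ can be replaced by $CD$ in Theorem 1. We conjecture that it can. A proof along the present lines would have to avoid paying the cost separately for each response.

Two further questions arise. Theorem 2 is exact when cost is measured by total degree, but it does not give the best dependence on $d$ for $m$ queries of degree $d$ each. Also, if the queries are normalized so that rescaling is not allowed, worst-case privacy depends on $\rho$. It would be of interest to find the counterpart of the piecewise affine formula of [1] in that setting.

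## Appendix A. Proof of Lemma 4

Fix $\epsilon>0$. Apply Lusin's theorem to the coefficients of each $f_j$ under the distribution of $Y^{j-1}$, and then apply Tietze's extension theorem. This gives a strategy $g$, with the same degree bounds and with continuous coefficients, such that
$$P\big(g_j(\,\cdot\,;Y^{j-1})=f_j(\,\cdot\,;Y^{j-1})\text{ for all }j\big)\ge1-\epsilon .$$
On this event, the exact responses to $g$ equal $Y$, by induction on $j$.

Define $Y_{\delta,j}=g_j(X;Y_\delta^{j-1})+\delta N_j$. By continuity, $Y_\delta$ converges pointwise to the exact responses to $g$ as $\delta\to0$. Hence $P(\|Y_\delta-Y\|>\epsilon)\le2\epsilon$ for small $\delta$. Finally, $Y_\delta/\delta$ consists of the noisy responses (2) to the strategy $\delta^{-1}g_j(x;\delta y^{j-1})$. Let $\epsilon\to0$. ∎

## Appendix B. Proofs of Lemmas 5 and 6

Let $\phi(\tau,z)$ be smooth and psh on $\mathbb C\times\mathbb C^n$. Let $H_\tau$ be the Hilbert space of entire functions $h$ with
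$$\|h\|_\tau^2=\int_{\mathbb C^n}|h(z)|^2e^{-\phi(\tau,z)}dz<\infty .$$
Consider functionals $\xi_\tau(h)=\sum_ic_i(\tau)h(z_i)$, where the sum is finite and the $c_i$ are polynomials. We use the following fact about their dual norms.

**(P)** *The function $\tau\mapsto\log\|\xi_\tau\|_\tau$ is subharmonic or identically $-\infty$.*

With $\mathbb C^n$ replaced by a ball containing the $z_i$, this is the dual form of Berndtsson's theorem [12, Theorem 1.1 and the paragraph after it]. As the ball grows, the dual norms decrease. By Montel's theorem and Fatou's lemma, a subsequence of the extremal functions converges to an entire function of norm at most $1$. So the limit of the dual norms is $\|\xi_\tau\|_\tau$. Since decreasing limits preserve subharmonicity, (P) follows.

**Proof of Lemma 5:** Take $\phi(\tau,z)=\varphi(z)+\|e^{-\tau/2}(z-a)\|^2$. The norms depend only on $t=e^{\operatorname{Re}\tau}$, and we index them by $t$. Let $\xi\ne0$ be a fixed finite combination of evaluations at points $z_i$. By (P), the function
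$$g_\xi(t)=\log\left(t^{n-\Delta}\|\xi\|_t^2\right)$$
is convex in $\log t$.

For $t\ge1$, we have $e^{\phi}=O(t^\Delta)$ on the ball of radius $\sqrt t$ about $z_i$. The mean value inequality on this ball gives $|h(z_i)|^2\le O(t^{\Delta-n})\|h\|_t^2$. Hence $g_\xi$ is bounded above as $t\to\infty$. Being convex in $\log t$, it is nonincreasing.

Evaluations span a dense subspace of the dual of $H_t$, and $h=e^\ell$ belongs to every $H_t$. Therefore
$$t^{\Delta-n}\|h\|_t^2=\sup_\xi\,|\xi(h)|^2e^{-g_\xi(t)},$$
which is nondecreasing. ∎

**Proof of Lemma 6:** Fix $y^{j-1}$, write $f_j$ for $f_j(\,\cdot\,;y^{j-1})$, and define a smooth psh function $\phi$ by
$$e^{-\phi(\tau,z)}=\frac{L(y^{j-1}|z)^2\,q_{n,b}(z)}{w_b(y^{j-1})^2}\cdot\frac1{\pi^2(1+|\tau-f_j(z)|^2)^2}.$$
Put $\omega(\tau)=\|1\|_\tau^2$. For real $s$, the ratio in the lemma is $\sqrt{\omega(s)}$. By Fubini's theorem,
$$\int_{\mathbb C}\omega(\tau)\,d\tau=1/\pi .\tag{10}$$

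*Step 1: the spaces $H_\tau$ are finite-dimensional.* The inequality $1+|u+v|^2\le2(1+|u|^2)(1+|v|^2)$ shows that all the $H_\tau$ coincide as a set $H$, and that
$$\|h\|_0^2\le4(1+|\tau|^2)^2\|h\|_\tau^2 .\tag{11}$$
Also, $e^{-\phi(0,z)}$ is bounded below by a positive multiple of $(1+\|z\|^2)^{-(n+b+2D)}$. Monomials are orthogonal for radial weights, so every element of $H$ is a polynomial of degree less than $b+2D$. Thus $r=\dim H\le(n+1)^{b+2D}$.

*Step 2: $\log\omega$ is a difference of subharmonic functions.* Choose a basis of $H$ whose first element is $1$. The dual basis consists of finite combinations of evaluations. Let $B(\tau)$ be its Gram matrix, which is smooth and positive definite.

Let $M$ be any principal submatrix of $B$. By (P), $v^*Mv$ is subharmonic for every polynomial vector $v(\tau)$. At a given point, choose $v$ arbitrarily and $v'=-M^{-1}M_\tau v$, where subscripts denote complex derivatives. At that point,
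$$0\le(v^*Mv)_{\tau\bar\tau}=v^*\left(M_{\tau\bar\tau}-M_{\bar\tau}M^{-1}M_\tau\right)v .$$
Consequently
$$(\log\det M)_{\tau\bar\tau}=\operatorname{tr}\left[M^{-1}\left(M_{\tau\bar\tau}-M_{\bar\tau}M^{-1}M_\tau\right)\right]\ge0 .$$

By Cramer's rule, $\omega=(B^{-1})_{11}=\det B'/\det B$, where $B'$ omits the first row and column and an empty determinant is $1$. Hence $\log\omega=u_1-u_2$, with $u_1=\log\det B'$ and $u_2=\log\det B$ smooth and subharmonic. By (11), $u_2\le2r\log(1+|\tau|^2)+O(1)$. So the Riesz measure $\nu=(2\pi)^{-1}\nabla^2u_2$ has total mass at most $4r$.

*Step 3: restriction to the real line.* Let $\mathbb D(s,t)$ be the open disc with center $s$ and radius $t$. Call $s\in\mathbb R$ *good* if $\nu(\mathbb D(s,t))\le\alpha t$ for all $t>0$.

Let $s$ be good and $t\le1/\alpha$. By Jensen's formula, the mean of $u_2$ over $\partial\mathbb D(s,t)$ exceeds $u_2(s)$ by
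$$\int_0^t\frac{\nu(\mathbb D(s,t'))}{t'}\,dt'\le1 .$$
So the mean of $\log\omega$ over $\mathbb D(s,1/\alpha)$ is at least $\log\omega(s)-1$. By Jensen's inequality and (10), $\pi\alpha^{-2}\omega(s)/e\le1/\pi$. In particular, $\sqrt{\omega(s)}\le\alpha$.

Every point of $\mathbb R$ that is not good is the center of a disc whose radius is less than its $\nu$-measure divided by $\alpha$. By Vitali's lemma, any compact set of such points is covered by the triples of finitely many disjoint discs of this kind. Its length is therefore at most $6\nu(\mathbb C)/\alpha\le24r/\alpha$. ∎

## Appendix C. Proof of Lemma 7

Lemma 6 yields (4) on any set where the conditional density of $\tilde Y_j$ is constant up to a factor of $e$. It remains to show that few such sets carry most of the probability. For this we use three published results.

**(F1)** [16], [17]. Suppose the zero set of a polynomial of degree at most $d$ on $\mathbb R^N$, with $d\ge2$, lies in a ball of radius $r$. Then it has at most $(2d)^N$ connected components. Any two points of one component are joined within it by a path of length at most $r(Cd)^N$.

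**(F2)** (Perron's theorem; see [18].) Any $n+1$ nonconstant polynomials in $n$ variables satisfy a nonzero polynomial relation whose degree is at most the product of their degrees.

**(F3)** [19]. If $a$ is a polynomial of degree at most $d$, $Q\subset\mathbb R^n$ is a cube, and $E\subset Q$ has positive measure, then $\sup_Q|a|\le(4n|Q|/|E|)^d\sup_E|a|$.

Fix $R\ge\max\{n,D,2\}$ and $y^j\in\mathbb R^j$, and suppress the dependence of the queries on $y^j$. Define
$$F_j(x)=\big(x,\,y_1-f_1(x),\ldots,y_j-f_j(x)\big),\qquad Q_j=F_j^{-1}\big([-R,R]^{n+j}\big),$$
$$J_j(x)=\det\Big(I_n+\sum_{i\le j}\nabla f_i(x)\nabla f_i(x)^T\Big)^{1/2}.$$
Thus $J_j$ is the area element of the graph $F_j(\mathbb R^n)$. By the Cauchy–Binet formula, $J_j^2\ge1$ is a polynomial of degree at most $2D$. Note that $f_{j+1}$ and $J_{j+1}$ are also determined by $y^j$.

**Lemma 10.** *The following hold with $A=e^{CR^2}$.*

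(a) $\int_{Q_j}J_j\,dx\le A$.

(b) *For $j<m$ and $\tau\ge1$,*
$$\left|\{f_{j+1}(x)+s:\ x\in Q_j,\ J_{j+1}(x)\le\tau J_j(x),\ |s|\le R\}\right|\le A\tau .$$

(c) *Let $g\ge1$ be a polynomial of degree at most $2D$, and let $\ell\ge1$. There is a set $\mathcal L$ of at most $R^{CD}\ell$ integers such that*
$$\int_{Q_j\cap\{\lfloor\log g\rfloor\notin\mathcal L\}}J_j\,dx\le e^{-\ell}.$$

*Proof:* (a) For each choice $I$ of $n$ coordinates of $F_j$, let $u_I:\mathbb R^n\to\mathbb R^n$ be the resulting map. There are at most $(2R)^D$ choices, and $J_j\le\sum_I|\det\nabla u_I|$. By Bézout's theorem, each point has at most $\prod_id_i\le2^D$ nondegenerate preimages under $u_I$. The area formula then gives, for Borel $E$,
$$\int_{u_I^{-1}(E)}|\det\nabla u_I|\,dx\le2^D|E| .\tag{12}$$
Take $E=[-R,R]^n$ and sum over $I$.

(b) This is a quantitative Sard estimate in the manner of Yomdin [20]. Consider the points $(v,s_1,s_2)\in\mathbb R^{n+j+2}$, with $x$ denoting the first $n$ coordinates of $v$, that satisfy
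$$v=F_j(x),\qquad\|v\|^2+s_1^2=(n+j)R^2,\qquad J_{j+1}(x)^2=(1-s_2^2)\,\tau^2J_j(x)^2 .$$
Every $x$ that appears in (b) lifts to this set. Summing squares shows that it is the zero set of one polynomial of degree at most $4D+4$. Since $|s_2|\le1$ on it, it lies in a ball of radius $R\sqrt{n+j}+1$. By (F1), the number of its components and the lengths of the connecting paths are at most $e^{CR^2}$.

The squared norm of the gradient of $f_{j+1}$ along the graph is
$$\nabla f_{j+1}^T\Big(I_n+\sum_{i\le j}\nabla f_i\nabla f_i^T\Big)^{-1}\nabla f_{j+1}=\frac{J_{j+1}^2}{J_j^2}-1,$$
which is at most $\tau^2$ along these paths. So $f_{j+1}$ maps each component into an interval of length at most $e^{CR^2}\tau$. Lengthening each interval by $2R$ proves (b).

(c) We may assume that $g$ is not constant. Fix $I$ with $\det\nabla u_I\not\equiv0$. By (F2), there is an identity
$$\sum_{i=0}^{d}a_i(u_I(x))\,g(x)^i=0,\qquad d=2D\cdot2^D,$$
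where the polynomials $a_i$ have degree at most $d$ and are not all zero. Discard those that are zero, and let $\alpha_i=\max_{[-R,R]^n}|a_i|$.

Let $0<\epsilon<1$. By (F3), there is a set $E_I\subset[-R,R]^n$ of measure at most $(d+1)\epsilon(2R)^n$ such that, on the rest of the cube,
$$(\epsilon/4n)^d\alpha_i\le|a_i|\le\alpha_i\qquad\text{for all }i .$$

Suppose $x\in Q_j$ and $u_I(x)\notin E_I$. The terms of the identity are nonzero and sum to zero. So the two largest in modulus, with indices $i\ne i'$, differ by a factor of at most $d$. It follows that
$$\left|\log g(x)-\frac{\log(\alpha_{i'}/\alpha_i)}{i-i'}\right|\le d\log(4n/\epsilon)+\log d .$$
Let $\mathcal L$ consist of all values of $\lfloor\log g\rfloor$ permitted by these inequalities, over all $I,i,i'$.

If $x\in Q_j$ and $\lfloor\log g(x)\rfloor\notin\mathcal L$, then $u_I(x)\in E_I$ for every such $I$. By (12), the integral in (c) is at most $e^{CR^2}\epsilon$. Choose $\epsilon=e^{-\ell-CR^2}$. Then
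$$\#\mathcal L\le(2R)^D(d+1)^2\big(2d\log(4n/\epsilon)+2\log d+2\big)\le R^{CD}\ell .\qquad∎$$

**Proof of Lemma 7:** Let $R=\Lambda^5$, and let $A$ be as in Lemma 10. Let $\kappa=C_1R^2$, where $C_1$ is a large absolute constant. From now on, $Q_j$ and $J_j$ are formed from $\tilde Y^j$. Since $F_j(X)=(X,N_1,\ldots,N_j)$,
$$P(X\notin Q_m)\le(\Lambda+m)/R .\tag{13}$$

Set $T_j=p(\tilde Y^j)J_j(X)$, so that $T_0=1$. The density of $X$ given $\tilde Y^j$ is at most $1/p(\tilde Y^j)$. Hence, for Borel $E$,
$$\mathbb E\left[T_j\mathbb 1(X\in E)\,\big|\,\tilde Y^j\right]\le\int_EJ_j\,dx .\tag{14}$$
By Lemma 10(a) and Markov's inequality,
$$P(X\in Q_j,\ T_j>AR)\le1/R .\tag{15}$$
Define the decreasing events
$$\Omega_j=\{X\in Q_j,\ \ e^{-i\kappa}\le T_i\le AR\text{ for all }i\le j\}.$$

In the next three steps, fix $j<m$ and condition on $\tilde Y^j=y^j$. Write
$$\psi(s)=\frac{p(y^j,s)}{p(y^j)},\qquad\Xi=\frac{J_{j+1}(X)}{J_j(X)}\ge1 .$$
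Then $\psi$ is the conditional density of $\tilde Y_{j+1}$, and
$$T_{j+1}/T_j=\psi(\tilde Y_{j+1})\,\Xi .\tag{16}$$

*Step 1: $\Xi$ has few likely orders of magnitude.* Apply Lemma 10(c) to $J_j^2$ and to $J_{j+1}^2$, with $\ell=m\kappa+\log(2R)$. On $\Omega_j$ we have $T_j\ge e^{-m\kappa}$. So (14) gives a set $\mathcal L$ of at most $B=R^{CD}\ell^2$ nonnegative integers with
$$P(\Omega_j,\ \lfloor\log\Xi\rfloor\notin\mathcal L)\le2e^{m\kappa-\ell}=1/R .\tag{17}$$

*Step 2: $T_{j+1}$ is not too small.* Suppose that $X\in Q_{j+1}$, $\lfloor\log\Xi\rfloor=i$ and $T_{j+1}<e^{-\kappa}T_j$. By Lemma 10(b), $\tilde Y_{j+1}$ lies in a fixed set of measure at most $Ae^{i+1}$. By (16), $\psi(\tilde Y_{j+1})<e^{-\kappa-i}$. So this event has probability at most $Ae^{1-\kappa}$.

We have $\log(AB)\le CR^2+2\log C_1$. Hence $ABe^{1-\kappa}\le1/R$ if $C_1$ is large enough, and we fix such a $C_1$. Summing over $i\in\mathcal L$ and using (17),
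$$P(\Omega_j,\ X\in Q_{j+1},\ T_{j+1}<e^{-\kappa}T_j)\le2/R .\tag{18}$$

*Step 3: comparison.* On $\Omega_{j+1}$, both $|\log T_j|$ and $|\log T_{j+1}|$ are at most $CR^3$. If also $\lfloor\log\Xi\rfloor\in\mathcal L$, then (16) confines $\lfloor\log\psi(\tilde Y_{j+1})\rfloor$ to a fixed set of at most $R^{CD}$ integers. For each such integer $i$ and each $\alpha>0$, Lemma 6 gives
$$P\left(\lfloor\log\psi(\tilde Y_{j+1})\rfloor=i,\ \ \frac{w_b(\tilde Y^{j+1})}{w_b(y^j)}>\alpha\,\psi(\tilde Y_{j+1})\right)\le e^{i+1}\,\frac{24(n+1)^{b+2D}}{\alpha e^{i}} .$$
Take $\alpha=\Lambda^{C(D+b)}$ with $C$ large enough that these bounds sum to at most $1/R$. Using (17) again,
$$P\big(\Omega_{j+1},\ \text{(4) fails at index }j+1\big)\le2/R .\tag{19}$$

The events in (18) and (19) do not involve the choice of $\mathcal L$, so both bounds also hold without conditioning. By (13), (15) and (18), $P(\Omega_m^c)\le(\Lambda+4m)/R$. Adding (19) over $j$, we find that (4) fails with probability at most
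$$(\Lambda+6m)/R\le7\Lambda^{-4}\le1/\Lambda .\qquad∎$$

## Appendix D. Proofs of Lemmas 8 and 9

**Proof of Lemma 8:** Call the data $U$. For a positive integer $r$, append the $k$ queries $ru_1,\ldots,ru_k$ to the strategy. Their noisy responses are $Y'_r=rU+N'$, where the same Cauchy vector $N'$ is used for all $r$. The extended strategy has degree $7D$.

Apply Lemma 7 with $b=k$, and multiply the inequalities (4) for the last $k$ responses. With probability at least $1-1/\Lambda$,
$$\frac{p(\tilde Y)}{w_k(\tilde Y)}\le\Lambda^{CD^2}\,\frac{p(\tilde Y,Y'_r)}{w_k(\tilde Y,Y'_r)} .\tag{20}$$
Hence, with probability at least $1-1/\Lambda$, (20) holds for infinitely many $r$.

In the integrals (3), substitute $U+v/r$ for the variable of integration. Almost surely $U$ is interior to the cube, and dominated convergence gives
$$r^kp(\tilde Y,Y'_r)\to L(\tilde Y|U),\qquad r^{2k}w_k(\tilde Y,Y'_r)^2\to\pi^{-k}q_{k,k}(U)\,L(\tilde Y|U)^2 .$$
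So the ratio on the right of (20) tends to
$$\pi^{k/2}q_{k,k}(U)^{-1/2}\le\pi^k(1+k)^k\le\Lambda^{CD}.\qquad∎$$

**Proof of Lemma 9:** Fix $y$. For standard Gaussian $V$ in $\mathbb C^n$, let
$$\Phi(a,t)=\mathbb E\,L(y\,|\,a+\sqrt t\,V)^2 .$$
Lemma 5, with $\varphi=-2\log L(y|\cdot)$, $\Delta=2D$ and $\ell=0$, shows that $t^{2D}\Phi(a,t)$ is nondecreasing in $t$.

*Step 1: isotropic Gaussians.* Let $0<t\le1$, $T=1+n\|a\|^2$ and $T'=(1+1/n)T$. Monotonicity gives $\Phi(a,t)\le(T/t)^{2D}\Phi(a,T)$. Next,
$$\frac{\|z\|^2}{T'}\le\frac{\|z-a\|^2}{T}+\frac{\|a\|^2}{T'-T}\le\frac{\|z-a\|^2}T+1 .$$
Together with $(T'/T)^n\le e$, this gives $\Phi(a,T)\le e^2\Phi(0,T')$. Finally, by the mixture representation of $q_{n,1}$ and monotonicity,
$$w_1(y)^2=\int_0^\infty\Phi(0,1/\gamma)e^{-\gamma}d\gamma\ \ge\int_{1/(2T')}^{1/T'}\Phi(0,1/\gamma)e^{-\gamma}d\gamma\ \ge\frac{2^{-2D}}{2eT'}\,\Phi(0,T').$$
Combining the three bounds,
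$$\Phi(a,t)\le4e^3\,T\,(2T/t)^{2D}\,w_1(y)^2 .\tag{21}$$

*Step 2: a fixed $\zeta$.* Let $\zeta\in\mathbb C^k$ have imaginary part $\beta\ne0$. The coordinates of $G+\Lambda^{-1}W\zeta$ are i.i.d. centered Gaussian vectors in $\mathbb C\cong\mathbb R^2$. Their covariance matrix has determinant at least $\Lambda^{-2}\|\beta\|^2$ and trace at most $1+\|\zeta\|^2$. Its smaller eigenvalue is therefore at least
$$t=\frac{\|\beta\|^2}{\Lambda^2(1+\|\zeta\|^2)}\le1 .$$
It follows that $s+G+\Lambda^{-1}W\zeta$ has the distribution of $a+\sqrt t\,V$, where $a-s$ is a centered Gaussian vector independent of $V$ and $\mathbb E\|a-s\|^2\le n(1+\|\zeta\|^2)$.

The Gaussian moment bound $\mathbb E\|a-s\|^{2i}\le(2i\,\mathbb E\|a-s\|^2)^i$ gives $\mathbb E\,T^{2D+1}\le\Lambda^{CD}(1+\|\zeta\|^2)^{2D+1}$. By (21),
$$\mathbb E\,L\big(y\,|\,s+G+\Lambda^{-1}W\zeta\big)^2\le\Lambda^{CD}\,\frac{(1+\|\zeta\|^2)^{4D+1}}{\|\beta\|^{4D}}\;w_1(y)^2 .\tag{22}$$

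*Step 3: integration over $\zeta$.* Under $q_{k,k}$ with $k=6D$, the mixture representation shows that
$$(\theta_1,\theta_2,\theta_3)=\frac{\left(1,\ \|\operatorname{Re}\zeta\|^2,\ \|\beta\|^2\right)}{1+\|\zeta\|^2}$$
has the Dirichlet distribution with parameters $(6D,3D,3D)$. The fraction in (22) equals $\theta_1^{-2D-1}\theta_3^{-2D}$, whose mean is
$$\frac{\Gamma(12D)}{\Gamma(8D-1)}\cdot\frac{\Gamma(4D-1)}{\Gamma(6D)}\cdot\frac{\Gamma(D)}{\Gamma(3D)}\le(12D)^{4D+1}\le\Lambda^{CD}.\qquad∎$$
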